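# The cost of deflated conjugate gradient solves in quasi-Newton iterations for nonsmooth elliptic operators

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Worst-case count of inner iterations for a quasi-Newton method that recycles all its Krylov vectors
- A square-root bound for linear operators with an exact inner preconditioner
- A nearly linear lower bound for nonsmooth operators, with a matching upper bound for the unit step
- For the unit step, a few extra inner iterations lower the worst-case total by a power of the condition number

## Abstract

A quasi-Newton iteration with a fixed preconditioner solves many linear systems with one matrix, so all Krylov vectors can be kept for deflation. We ask how many conjugate gradient iterations are then needed to halve the nonlinear residual. We consider potential operators with condition number $\kappa$, a constant step, a fixed relative inner tolerance and exact arithmetic. For linear operators and an exact inner preconditioner, $O(\sqrt\kappa\log\kappa)$ iterations suffice. For nonsmooth operators the worst case is $\kappa^{1-o(1)}$, and for the unit step it is $\kappa\exp(-\Theta(\sqrt{\log\kappa}))$. With the unit step, forcing one inner iteration every $\lceil\kappa^{1/3}\rceil$ outer steps reduces the count to $O(\kappa^{2/3})$. The nonlinear upper bounds apply to von Mises elasto-plasticity with hardening. The lower bound is attained by abstract piecewise affine operators.

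*Keywords:* nonsmooth operator, variable preconditioning, deflation, Krylov subspace recycling, worst-case complexity, elasto-plasticity

*MSC:* 65J15, 65F10, 65Y20, 90C25, 74C05

## 1. Introduction

We study the cost of solving

$$F(u^*)=0,\tag{1.1}$$

where $F$ is the derivative of a convex functional on a Hilbert space. The operator $F$ need not be differentiable. Its slopes, measured against a fixed preconditioner, lie between $1/\kappa$ and $1$. In von Mises elasto-plasticity the preconditioner is the elastic stiffness matrix and $\kappa=1/(1-\alpha)$, where $\alpha\to1$ is the perfectly plastic limit.

The quasi-Newton/variable preconditioning (QNVP) method of [1] was applied to nonlinear elasticity in [2] and to elasto-plasticity in [3]. In the variant QNVP-2 of [3], all outer steps use the elastic matrix. The linear systems are solved to a rough tolerance by the deflated conjugate gradient (CG) method [4], and every Krylov vector is kept for later systems. The total number of CG iterations is therefore also the number of stored vectors.

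The theory in [3] concerns the outer iteration, but its experiments raise a question about the inner one. For $\alpha=0.3,\ 0.5,\ 0.9$, Table 1 of [3] reports $16,\ 22,\ 115$ outer steps and $192,\ 221,\ 531$ CG iterations. Divided by $\sqrt\kappa$, the latter numbers are $161,\ 156,\ 168$. *Does recycling give this unaccelerated method the inner iteration count of an accelerated one?*

We answer this in the worst case. Let the step $\tau$ lie between $1$, which gives the initial stiffness method, and the QNVP step $\tau_*=2\kappa/(\kappa+1)$. Without recycling, halving the residual can take a number of CG iterations of order $\kappa$. With recycling, in exact arithmetic and with a fixed inner tolerance, the following holds.

- For linear operators and an exact inner preconditioner, the count is $O(\sqrt\kappa\log\kappa)$ (Theorem 1).
- For nonsmooth operators, the worst-case count lies between $\kappa e^{-C\sqrt{\log\kappa}}$ and $C\kappa$ (Theorem 4 and Proposition 1). Thus no power of $\kappa$ is saved.
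- For $\tau=1$, the count is at most $C\kappa e^{-c\sqrt{\log\kappa}}$ (Theorem 2). Hence the lower bound has the right form, and recycling improves the worst case by an unbounded factor.
- For $\tau=1$, forcing a CG iteration every $\lceil\kappa^{1/3}\rceil$ steps lowers the count to $O(\kappa^{2/3})$ (Theorem 3).

Reusing subspaces for successive right-hand sides is well established [4–6], including total reuse in nonlinear structural mechanics [7]. The survey [8] notes that convergence analysis of recycling is scarce. We know of no earlier sharp bound for the total count when the right-hand sides are generated by a nonlinear iteration. The closest complexity results concern exact minimization over subspaces spanned by earlier gradients, which does give accelerated rates [9,10]. The deflated QNVP method moves in such a subspace only until its residual leaves it by a fixed angle. Our lower bound shows that this difference can destroy the acceleration.

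Three proof ideas are borrowed. Theorem 1 uses exponential weights as in Combes and Thomas [11]. The passage through scales in Theorem 2 is in the spirit of Roth's density increment [12]. The last step of Theorem 4 builds a function from a prescribed trajectory, as in smooth convex interpolation [13].

Section 2 defines the method and treats linear operators. Sections 3 and 4 prove the upper and lower bounds for nonsmooth operators. Section 5 gives the consequences for elasto-plasticity.

## 2. The deflated QNVP method: abstract background

### 2.1. The method and its cost

Let $H$ be a real Hilbert space whose inner product is the one induced by the fixed outer preconditioner. That preconditioner thus becomes the identity.

**Assumptions 2.1**

- (A1) $F=J'$ for a convex functional $J$, and for some $\kappa\ge2$ and all $u,v\in H$,
$$\|F(u)-F(v)\|\le\|u-v\|,\qquad \langle F(u)-F(v),u-v\rangle\ge\kappa^{-1}\|u-v\|^2 .$$
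- (A2) The inner preconditioner $Q$ is self-adjoint with $I\le Q\le KI$. The norm $|\cdot|$ of the stopping test satisfies $\|v\|^2\le|v|^2\le K\|v\|^2$.
- (A3) The tolerance and the step satisfy $0<\eta\le1/2$ and $1\le\tau\le\tau_*$.

These assumptions hold throughout. The letters $C,c$ denote positive constants depending only on $\eta$ and $K$. We write $P_W$ for the orthogonal projection onto $W$.

**Algorithm.** Start with $u_0\in H$ and $W=\{0\}$. For $n=0,1,\dots$:

1. Put $g_n=F(u_n)$.
2. While $|g_n-P_Wg_n|>\eta|g_n|$, replace $W$ by $W+\mathbf R\,Q(g_n-P_Wg_n)$.
3. Put $W_n=W$, $P_n=P_W$, $s_n=P_ng_n$ and $u_{n+1}=u_n-\tau s_n$.

In exact arithmetic, one pass through the loop is one deflated CG iteration [4]. Let $k_n$ be the number of passes in step $n$. It may be zero, and we call step $n$ *active* if $k_n\ge1$. We count only these passes, not the evaluations of $F$ or of the stopping test.

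A *halving period* is an interval of indices, starting at some $a$, on which $\|g_n\|>\frac12\|g_a\|$. The *cost* of an interval is the sum of its $k_n$. For fixed $\eta$ and $K$, let $\mathcal N(\kappa,\tau)$ be the supremum of the costs of halving periods over all data satisfying Assumptions 2.1. At most $l\,\mathcal N(\kappa,\tau)$ passes are made before the residual has fallen by the factor $2^{-l}$.

### 2.2. Basic estimates

With $W_{-1}=\{0\}$, put

$$J_n=J(u_n),\quad p_n=P_{n-1}g_n,\quad r_n=g_n-p_n,\quad \hat r_n=r_n/\|r_n\|,\quad \nu_n=\|s_n-p_n\|,$$

where $\hat r_n=0$ if $r_n=0$. We use two standard consequences of (A1), see [14, Section 2.1]:

$$J(u)-J(v)\ge\langle F(v),u-v\rangle+\tfrac12\|F(u)-F(v)\|^2,\tag{2.1}$$

$$\|F(u)\|^2\le2\,(J(u)-\min J)\le\kappa\|F(u)\|^2.\tag{2.2}$$

**Lemma 1.** *The following estimates hold.*

(a) $\|s_n\|\le\|g_n\|\le C\|s_n\|$, $\ k_n\le C$ *and* $k_n\|g_n\|^2\le C\nu_n^2$. *Moreover,* $\nu_n=\operatorname{dist}(s_n,W_{n-1})$.

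(b) $\sum_{j\ \mathrm{active}}\langle\hat r_j,v\rangle^2\le K\|v\|^2$ *for all* $v\in H$.

(c) $J_a-J_b\ge\langle s_b,u_a-u_b\rangle$ *for* $a\le b$.

*If $\tau=1$, then also:*

(d) $\|s_n\|^2+\|p_{n+1}\|^2\le2(J_n-J_{n+1})\le2\|s_n\|^2$.

(e) *If $j$ is the first active step after $i$, then* $\|p_j\|\le\|p_{i+1}\|\le\|s_i\|$ *and* $\|r_j\|\le C\|s_i\|$.

*Proof.* (a) A pass with current residual $r$ increases $\|P_Wg_n\|^2$ by at least

$$\langle r,Qr\rangle^2/\|Qr\|^2\ge\|r\|^2/K\ge\eta^2\|g_n\|^2/K^2 .$$

The total increase is $\nu_n^2\le\|g_n\|^2$. On exit, $|s_n|\ge|g_n|/2$. Finally, $p_n=P_{n-1}s_n$.

(b) For active $j<l$ we have $Qr_j\in W_{l-1}\perp r_l$. Apply Bessel's inequality to $Q^{-1/2}v$ and the orthogonal vectors $Q^{1/2}r_j$.

(c) This follows from convexity, because $u_a-u_b\in W_b$.

(d) By (2.1), $J_n-J_{n+1}\ge\langle p_{n+1},s_n\rangle+\frac12\|p_{n+1}-s_n\|^2$. By convexity, $J_n-J_{n+1}\le\langle g_n,s_n\rangle=\|s_n\|^2$.

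(e) By (d), $\|p_{n+1}\|\le\|s_n\|$, and $s_n=p_n$ at inactive steps. Also $\|r_j\|\le\|g_j\|\le\|g_{j-1}\|+\|s_{j-1}\|\le C\|s_i\|$. $\square$

### 2.3. Linear operators

**Theorem 1.** *Let $F(u)=Au-b$, $K=1$ and $0<\delta<1$. At most $C\sqrt\kappa\log(\kappa/\delta)$ passes are made before $\|g_n\|\le\delta\|g_0\|$.*

*Proof.* Let $\|g_0\|=1$, and work in the span of the Lanczos vectors $e_1=g_0,e_2,\dots$, where $A$ is tridiagonal. By induction, each $W_n$ is spanned by an initial segment of these vectors. Put $q=1-1/\kappa$ and $R=(I-\tau A)/q$, so that $\|R\|\le1$. Then $x_n=u_n-u_0$ satisfies

$$x_{n+1}=qP_nRx_n-\tau e_1 .\tag{2.3}$$

For $0<\gamma\le1$ define $\Theta e_j=e^{\gamma(j-1)}e_j$. This operator commutes with every $P_n$, and

$$R_\gamma:=\Theta R\Theta^{-1}=R+\gamma\Gamma+O(\gamma^2),$$

where $\Gamma$ is skew-adjoint and $\|\Gamma\|\le2$.

For a unit vector $x\in W_n$ let $y=P_nRx$ and $z=P_{n+1}Ry$. Then $\langle z,x\rangle=\|y\|^2\ge\|z\|^2$, so $\|z\|^2\le1-\|z-x\|^2$. Further,

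$$\|P_{n+1}R_\gamma P_nR_\gamma x\|^2=\|z\|^2+2\gamma\big(\langle z,\Gamma y\rangle+\langle P_nRz,\Gamma x\rangle\big)+O(\gamma^2).$$

The bracket vanishes when $z$ is replaced by $x$, so it is at most $C\|z-x\|$. The right-hand side is therefore at most $1+C\gamma^2$.

Take $\gamma=c\kappa^{-1/2}$ with $c$ small. Iterating (2.3) and grouping the factors in pairs gives

$$\|\Theta x_n\|\le C\sum_{l\ge0}q^l(1+C\gamma^2)^l\le C\kappa .$$

If $\dim W_{n-1}=j\ge1$, then $\|r_n\|\le|\langle x_n,e_j\rangle|\le C\kappa e^{-\gamma(j-1)}$. An active step with $\|g_n\|>\delta$ has $\|r_n\|>\eta\delta$, which bounds $j$ as claimed. $\square$

## 3. Upper bounds for nonsmooth operators

The arguments of this section do not need the initial deflation space to be trivial. After shifting indices and scaling, we may assume that the halving period starts at $0$ and that $\|g_0\|=1$. Then $J_0-\min J\le\kappa/2$, and $k_n\le C\nu_n^2$ throughout the period.

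### 3.1. General step size

**Proposition 1.** $\mathcal N(\kappa,\tau)\le C\kappa$ *for* $1\le\tau\le\tau_*$.

*Proof.* Put $d_n=g_n-s_n$, $v_n=s_n+\frac12(g_{n+1}-g_n)$ and $\psi_n=J_n/\tau-\frac14\|g_n\|^2$. Weaken the factor $\frac12$ in (2.1) to $\frac\tau4$, and apply the result to the pairs $(u_n,u_{n+1})$ and $(u_n,u_{n+2})$:

$$J_n-J_{n+1}\ge\tau\|v_n\|^2,\qquad \psi_n-\psi_{n+2}\ge\langle g_{n+2},v_n+v_{n+1}\rangle .$$

The first inequality and (2.2) give $\sum\|v_n\|^2\le\kappa/2$ and $\|g_n\|^2\le\kappa$. We also have

$$g_{n+2}=2v_{n+1}+2d_{n+1}-g_{n+1},\qquad 2v_n=s_n+s_{n+1}+d_{n+1}-d_n .$$

Since $d_{n+1}\perp s_n+s_{n+1}$, the second inequality becomes

$$\psi_n-\psi_{n+2}\ge2\langle v_{n+1},v_n\rangle+\langle d_{n+1},d_{n+1}-d_n\rangle+\langle g_{n+2},v_{n+1}\rangle-\langle g_{n+1},v_n\rangle .$$

On summation all boundary terms are $O(\kappa)$, so $\sum\|d_{n+1}-d_n\|^2\le C\kappa$. By Lemma 1(a),

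$$\nu_{n+1}\le\|s_{n+1}+s_n\|\le2\|v_n\|+\|d_{n+1}-d_n\|.$$

Hence $\sum\nu_n^2\le C\kappa$. $\square$

### 3.2. The unit step

**Theorem 2.** $\mathcal N(\kappa,1)\le C\kappa\,e^{-c\sqrt{\log\kappa}}$.

Let $\tau=1$ for the rest of this section. For an interval $I$ of indices, let $\bar s_I$ be the mean of the $s_i$ over $I$, and put

$$S(I)=\sum_{i\in I}\|g_i\|^2,\qquad D(I)=\sum_{i\in I}\|s_i-\bar s_I\|^2,\qquad \Phi(I)=\sqrt{|I|\,D(I)} .$$

Call an interval active if it contains an active step. We will show that the sum of $\Phi$ over active intervals falls by a fixed factor under each sufficiently fine subdivision.

The tool is the Moreau envelope $J_L(u)=\min_z\{J(z)+\|u-z\|^2/(2L)\}$. It is convex, and its derivative is $1/L$-Lipschitz and equals $(u-z)/L=F(z)$ at the minimizer $z$ [15, Chapter 12]. Put

$$V_i=J_L'(u_i),\qquad E_i=2\,(J_i-J_L(u_i))\ge0,\qquad q_i=E_i/L .$$

**Lemma 2.** *For every $i$ and every interval $Z=[a,b)$,*

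$$\|V_i\|^2\le q_i\le2\langle g_i,V_i\rangle-\|V_i\|^2\le\|g_i\|^2,\tag{3.1}$$

$$E_i-E_{i+1}\ge\|s_i-V_i\|^2+\|p_{i+1}\|^2-\|V_i\|^2,\tag{3.2}$$

$$E_a-E_b\ge\min(|Z|,L)\,\big(\|s_b\|^2-q_b-\|s_b-\bar s_Z\|^2\big).\tag{3.3}$$

*Proof.* Let $z_i=u_i-LV_i$. Then $E_i=2(J_i-J(z_i))-L\|V_i\|^2$, and convexity gives $L\|V_i\|^2\le J_i-J(z_i)\le L\langle g_i,V_i\rangle$. This proves (3.1). Estimate (3.2) follows from Lemma 1(d) and $J_L(u_i)-J_L(u_{i+1})\le\langle V_i,s_i\rangle$.

Let $t=|Z|$. By Lemma 1(c), $J_a-J_b\ge t\langle s_b,\bar s_Z\rangle$. If $\lambda:=t/L\le1$, test the minimum defining $J_L(u_a)$ with $z=\lambda u_b+(1-\lambda)z_b$. Here $u_a-z=L(\lambda\bar s_Z+(1-\lambda)V_b)$, so convexity gives

$$J_L(u_a)\le\lambda J_b+(1-\lambda)J_L(u_b)+\tfrac t2\|\bar s_Z\|^2 .$$

Thus $E_a-E_b\ge t\,(2\langle s_b,\bar s_Z\rangle-\|\bar s_Z\|^2-q_b)$. If $t>L$, test with $z=u_a-L\bar s_Z$, which lies between $u_a$ and $u_b$. This gives $E_a\ge L(2\langle s_b,\bar s_Z\rangle-\|\bar s_Z\|^2)$. Both cases yield (3.3). $\square$

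**Lemma 3.** *There are $\theta\in(0,1)$ and $\epsilon_0>0$, depending only on $\eta$ and $K$, with the following property. Let $0<\epsilon\le\epsilon_0$, let $D(I)\ge\epsilon S(I)>0$, and let $I$ be divided into $\ell\ge\epsilon^{-17}$ intervals $I_m$ of equal length. Then*

$$\sum_{I_m\ \mathrm{active}}\Phi(I_m)\le\theta\,\Phi(I).$$

*Proof.* We call the $I_m$ cells. Scale so that $S(I)=T:=|I|$. Put $D=D(I)\in[\epsilon T,T]$, $v=\bar s_I$ and $L=\epsilon^2T$. Let $\delta=1/200$ and $\theta=1-\delta^2$, and suppose that the assertion fails. Throughout, $\epsilon_0$ is taken sufficiently small.

*Step 1: rough bounds.* On $I$, the path of the iterates has length at most $T$, and $J$ falls by at most $T$. At some index $\|g_i\|\le1$, so $q_i\le1$ and $\|V_i\|\le1$ there. Convexity of $J_L$ now gives $E_i\le L+4T$ on all of $I$. Therefore

$$\|V_i\|\le\sqrt{q_i}\le3/\epsilon\qquad(i\in I).\tag{3.4}$$

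Call a cell *heavy* if $S(I_m)>\epsilon^5T$. There are at most $\epsilon^{-5}$ heavy cells. On two adjacent cells that are not heavy, $J$ falls by at most $2\epsilon^5T$ and the path has length at most $2\epsilon^{11}T$. On their union, $q_i$ therefore varies by at most $\epsilon^2$, and $V_i$ by at most $\epsilon$.

Call an active step $j\in I$ *exceptional* if $\langle\hat r_j,V_j\rangle>\epsilon^4$. The polygon through the $V_i$ has length at most $\epsilon^{-2}$. It is covered by $C\epsilon^{-6}$ balls of radius $\epsilon^4/2$ centered on it. Lemma 1(b), applied to the center of a ball, shows that this ball accounts for at most $C\epsilon^{-10}$ exceptional steps. So there are at most $C\epsilon^{-16}$ in total.

*Step 2: most cells are alike.* Put

$$\zeta_m^2=\frac\ell D\sum_{i\in I_m}\|s_i-v\|^2 .$$

Let $\xi_m=(\ell D(I_m)/D)^{1/2}$ for active cells, and $\xi_m=0$ otherwise. Then $0\le\xi_m\le\zeta_m$, and the mean of $\zeta_m^2$ is $1$. By our supposition, the mean of $\xi_m$ exceeds $1-\delta^2$. Hence $(\xi_m-1)^2$ and $(\zeta_m-1)^2$ both have mean at most $2\delta^2$.

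Call a cell *regular* if it is active, is not heavy, contains no exceptional step and has $\zeta_m\le2$. The proportion of other cells is at most $4\delta^2+C\epsilon\le5\delta^2$. Call a cell *good* if it is regular and has two regular neighbors. At most a proportion $16\delta^2$ of the cells are not good.

By the Cauchy–Schwarz inequality, $\ell^{-1}\sum_{\rm good}\xi_m\ge1-5\delta$. A second application gives

$$\sum_{\rm good}D(I_m)\ge(1-10\delta)D,\qquad\text{and hence}\qquad \sum_{\rm not\ good}\ \sum_{i\in I_m}\|s_i-v\|^2\le10\delta D.\tag{3.5}$$

*Step 3: single steps.* Let $i$ lie in a regular cell that is followed by a regular cell. We claim that

$$\|s_i\|^2\ge q_i-3\epsilon^2,\qquad E_i-E_{i+1}\ge\tfrac12\|s_i-V_i\|^2-3\epsilon^2 .\tag{3.6}$$

If $\|s_i\|>9/\epsilon$, this follows from (3.4) and (3.2), since then $\|s_i-V_i\|\ge2\|V_i\|$.

Otherwise let $j$ be the first active step after $i$. It lies in one of the two cells, and $\|r_j\|\le C/\epsilon$ by Lemma 1(e). Since $j$ is not exceptional, $\langle r_j,V_j\rangle\le\epsilon^2$. Then (3.1) gives $q_j\le\|p_j\|^2+2\epsilon^2$. Consequently,

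$$\|s_i\|^2\ge\|p_{i+1}\|^2\ge\|p_j\|^2\ge q_i-3\epsilon^2\ge\|V_i\|^2-3\epsilon^2,$$

and (3.2) completes the proof of (3.6).

*Step 4: summation.* Each maximal run of good cells is preceded by a regular cell. In that cell choose an index $b$ with $\|s_b-v\|^2\le4D/T$. From $b$ to the end of the run, use (3.6). On a good cell, Step 1 gives

$$\tfrac12\sum_{i\in I_m}\|s_i-V_i\|^2\ge\tfrac14D(I_m)-\epsilon^2|I_m| .$$

On the interval $Z=[a,b)$ between the end of the previous run and $b$, use (3.3) and the first part of (3.6):

$$E_a-E_b\ge-|Z|\,(3\epsilon^2+8D/T)-2\sum_{i\in Z}\|s_i-v\|^2 .$$

These intervals $Z$ are disjoint and meet no good cell. At the first index $b$ we have $\|s_b\|\le3$, so $E_b\le L\|g_b\|^2\le C\epsilon^2T$. Adding all the estimates, and using (3.5) and $E_i\ge0$, we obtain

$$\Big(\tfrac14(1-10\delta)-128\delta^2-20\delta\Big)D\le C\epsilon^2T .$$

The bracket exceeds $1/8$. This contradicts $D\ge\epsilon T$. $\square$

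*Proof of Theorem 2.* By Proposition 1 we may assume that $\kappa$ is large. Lemma 1(a),(d) give $\sum_{i\ge0}\|g_i\|^2\le C\kappa$, so the period has length $N\le C\kappa$.

Since $\nu_i\le\|s_i-s_{i-1}\|$, the cost of a subinterval $I$ is at most $C(1+D(I))$. It is also at most $C|I|$, and hence at most $C(1+\Phi(I))$.

Let $k=\lfloor c\sqrt{\log\kappa}\rfloor$, $\epsilon=\theta^k$ and $\ell=\lceil\epsilon^{-17}\rceil$, with $c$ so small that $\ell^{k+1}\le\sqrt\kappa$. Split the period into intervals of length $\ell^{k+1}$ and a remainder of cost at most $C\sqrt\kappa$. By the Cauchy–Schwarz inequality, the sum of $\Phi$ over these intervals is at most $C\kappa$.

Now repeat the following operation $k$ times. Set aside each interval with $D(I)<\epsilon S(I)$. Divide each remaining interval into $\ell$ equal cells, and keep only the active ones.

The intervals set aside and the final survivors are disjoint, and all have length at least $\ell$. Those set aside cost at most $C(N/\ell+\epsilon\kappa)$ in total. By Lemma 3, the survivors cost at most $C(N/\ell+\theta^k\kappa)$. The whole cost is therefore at most $C\theta^k\kappa+C\sqrt\kappa$. $\square$

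### 3.3. A safeguard

Long runs of inactive steps are the obstacle to a better estimate. They can be excluded cheaply.

**Theorem 3.** *Let $\tau=1$ and $\ell=\lceil\kappa^{1/3}\rceil$. Whenever $\ell$ divides $n$, let the algorithm make one pass through the loop before its first stopping test. Then every halving period has at most $C\kappa$ outer steps and at most $C\kappa^{2/3}$ passes, including the forced ones.*

*Proof.* Count the forced steps as active. Lemma 1 remains valid if $k_n$ omits the forced pass. As before, the period has length at most $C\kappa$, so it contains at most $C\kappa^{2/3}$ forced passes. It remains to bound $\sum\nu_i^2$.

Shift the indices by a multiple of $\ell$ so that the period starts at $a\in(-\ell,0]$, and let $\|g_a\|=1$. Lemma 1(d) and convexity give, for all $j<b$,

$$\sum_{i=j}^{b-1}\big(\|s_i\|^2+\|p_{i+1}\|^2-2\langle g_j,s_i\rangle\big)\le0.\tag{3.7}$$

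Taking $j=a$ shows that $\sum_{i=a}^{b-1}\|s_i\|^2\le4(b+\ell)$. With $m(i)=\lfloor i/\ell\rfloor$ and $\vartheta=1-1/\ell$, it follows that

$$\Sigma:=\sum_{i\ge0}\vartheta^{m(i)}\|s_i\|^2\le C\ell^2 .$$

For $m\ge0$, let $j_m$ minimize $\|p_j\|^2+4K\|r_j\|^2/\ell$ over the active $j\in(m\ell,(m+1)\ell]$, and let $\lambda_m$ be the minimum. By Lemma 1(e),

$$\lambda_{m(i)}\le\|p_{i+1}\|^2+C\|s_i\|^2/\ell\le C\|s_i\|^2 .$$

For $j=j_m$, the summand in (3.7) is therefore at least

$$\|s_i-p_{j_m}\|^2-\frac{\ell}{4K}\langle\hat r_{j_m},s_i\rangle^2+(\lambda_{m(i)}-\lambda_m)-\frac C\ell\|s_i\|^2 .\tag{3.8}$$

Put $\omega_{m,i}=\vartheta^{m(i)-m}/\ell$ for $i\ge j_m$, and $\omega_{m,i}=0$ otherwise. These weights are nonincreasing in $i\ge j_m$. By (3.7) and summation by parts, the weighted sum of (3.8) over all $m$ and $i$ is nonpositive. All series converge absolutely, because $\sum\|s_i\|^2\le\kappa$.

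Let $X$ be the weighted sum of the first term of (3.8). We estimate the other three.

- For $m\ge\ell$ we have $\ell\omega_{m,i}\le2\sum_{m'\le m}\omega_{m',i}$. Also $r_{j_m}\perp p_{j_{m'}}$ for $m'\le m$. Lemma 1(b), applied to $s_i-p_{j_{m'}}$, shows that these $m$ contribute at least $-X/2$ to the second term. For $m<\ell$ we have $\ell\omega_{m,i}\le4\vartheta^{m(i)}$, and the contribution is at least $-\Sigma$.
- The third term sums to $\sum_m\sum_{l\ge1}\vartheta^l(\lambda_{m+l}-\lambda_m)=-\ell\sum_m\vartheta^{m+1}\lambda_m\ge-C\Sigma$.
- The fourth term contributes at least $-C\kappa/\ell$, since $\sum_m\omega_{m,i}\le1$.

Thus $X\le C(\ell^2+\kappa/\ell)$. For $i\ge j_m$ we have $\nu_i\le\|s_i-p_{j_m}\|$, and $\sum_m\omega_{m,i}\ge1/4$ when $m(i)>\ell$. The earlier indices contribute at most $C\ell^2$ to $\sum\nu_i^2$. Hence $\sum\nu_i^2\le C\kappa^{2/3}$. $\square$

## 4. A lower bound for nonsmooth operators

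**Theorem 4.** *Let $\kappa\ge2$, $0<\eta\le1/2$ and $1\le\tau\le\tau_*$. There is a piecewise affine operator satisfying (A1) in a finite-dimensional space, and an initial point, for which the algorithm with $K=1$ makes at least $\kappa e^{-C\sqrt{\log\kappa}}$ passes before the residual is halved.*

The example is built recursively. A steady descent is replaced by many cycles of loading and unloading. During loading, a residual component outside the deflation space grows slowly up to the tolerance, and energy is stored. During unloading, this energy drives a slower steady descent, to which the same replacement is applied. Each level loses only a constant fraction of the time.

### 4.1. A recursive family of trajectories

A *track* of length $N$ lives in a Euclidean space with a distinguished unit vector $e$. It consists of vectors $\bar g_1,\dots,\bar g_N$, a convex function $\psi$, and disjoint subintervals of $\{2,\dots,N\}$ called *ramps*. A ramp has a length $T\ge2$, an amplitude $\rho\in(0,T]$ and a direction $h$. The vector $e$ and the ramp directions form an orthonormal basis.

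Put $y_0=0$. If $i$ is the $l$-th index of a ramp, define

$$g_i=\bar g_i+\frac{l\rho}{T}h,\qquad y_i=y_{i-1}-\bar g_i-\frac\rho Th .$$

Otherwise define $g_i=\bar g_i$ and $y_i=y_{i-1}-\bar g_i$. We require the following.

- (T1) $\bar g_i$ lies in the span of $e$ and the directions of the ramps ending before $i$. Moreover, $\|\bar g_i\|\le5$, $\ \frac12\le\langle\bar g_i,e\rangle\le4$, and $\|\bar g_i\|$ is nonincreasing along each ramp.
- (T2) $g_i\in\partial\psi(y_i)$ and $0\le\psi(y_{i-1})-\psi(y_i)\le30$. Moreover, $\psi(0)=0$ and $\psi(-\xi e)\le-\xi/2$ for $\xi\ge0$.

The *drop* of a track is $-\psi(y_N)$. Its *pattern* consists of $N$, the positions and directions of its ramps, and the vectors $\bar g_i$ on the ramps.

**Lemma 4.** *There are absolute constants $C_0,C_1$ with the following property. For integers $k\ge0$ and $\ell\ge8$, and for $R\ge C_0\ell$, there is a pattern with at least $\ell^k-1$ ramps and*

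$$R^3\le N\le C_1^{k+1}R^3\ell^k$$

*that is realized by a track for every choice of amplitudes in $[R,2R]$ and every drop $A\in[2N,3N]$.*

*Proof.* We use induction on $k$, for all $R$ simultaneously. For $k=0$ take $N=\lceil R^3\rceil$, no ramps, $\bar g_i=\sigma e$ and $\psi=\sigma\langle e,\cdot\rangle$, where $\sigma^2=A/N$.

For $k\ge1$, let $n$ be the length provided for $k-1$ and $10R$. Put

$$v=\tfrac1{60},\quad w=\tfrac1{10},\quad T=144n,\quad \beta_l=\tfrac lT,\quad N'=\ell(T+n),\quad N=1+T+2N' .$$

If $C_0$ is large, then $1/T$, $\rho/T$ and $\rho^2/T$ are as small as we wish for all $\rho\le2R$.

*Step 1: the vectors.* We use new ramps of length $T$, with directions $h_0,\dots,h_\ell$ and prescribed amplitudes $\rho_0,\dots,\rho_\ell$. The track has three parts.

- Part I is one step with $\bar g=4e$, followed by the ramp with direction $h_0$ and $\bar g=(4-\beta_l)e$.
- Part II has $N'$ steps with $\bar g=\sigma e$. The number $\sigma\in[1,3]$ is chosen in Step 4.
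- Part III consists of cycles $m=1,\dots,\ell$. The *loading* of cycle $m$ is the ramp with direction $h_m$ and $\bar g=e+\beta_l(vh_{m-1}-2v^2e)$. It is followed by the *unloading*, which has $n$ steps with $\bar g=e+vh_m+w\bar g_i'$.

Primes refer to a track from the induction hypothesis, one for each cycle, with $e'=-h_{m-1}$ and with new ramp directions of its own. Its amplitudes are ten times the prescribed ones, and its drop is chosen in Step 2. Its ramps, scaled by $w$, are ramps of the new track.

Property (T1), the number of ramps and the bounds on $N$ follow directly. The pattern does not depend on the amplitudes or on $A$.

We record how the $h_{m-1}$-coordinate of $y_i$ moves:

(O) Before cycle $m$ it is nonincreasing and falls by at most $v$ per step. The loading lowers it by at least $vT/2$. The unloading raises it by at most $4wn<vT/2$. Afterwards it is constant.

*Step 2: two convex functions for each cycle.* Let the loading of cycle $m$ lead from the point $o_m$ to the point $o_m'$. Put

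$$z_m(y)=\langle-2v^2e+vh_{m-1}+\rho_mh_m,\ y-o_m\rangle .$$

In the $l$-th loading step, $z_m$ increases by

$$\Delta_l=2v^2-\beta_l(v^2+4v^4)-\rho_m^2/T\in[v^2/2,\,2v^2].$$

Let $\varphi_m$ be the convex function of one variable that vanishes on $(-\infty,0]$, has slopes $\beta_1,\dots,\beta_T$ on consecutive intervals of lengths $\Delta_1,\dots,\Delta_T$, and has slope $1$ thereafter. Put $\phi_m=\varphi_m\circ z_m$ and

$$\mathcal E_m=\phi_m(o_m')=\sum_l\beta_l\Delta_l\in[0.6\,v^2T,\ 0.7\,v^2T].$$

Give the inner track the drop $(\mathcal E_m-v^2n)/w^2$, which lies in $[2n,3n]$. Let $\psi'$ be its convex function and $\pi_m$ the projection onto its space. Define

$$\chi_m(y)=\mathcal E_m+v\langle h_m,y-o_m'\rangle+w^2\psi'\big(\pi_m(y-o_m')/w\big).$$

During loading, $\phi_m$ rises from $0$ to $\mathcal E_m$ and $g_i-e\in\partial\phi_m(y_i)$. During unloading, $\chi_m$ falls from $\mathcal E_m$ to $0$, by at most $1$ per step, and $g_i-e\in\partial\chi_m(y_i)$.

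*Step 3: comparison along the track.* We treat the four possible positions of a track point relative to cycle $m$.

*During loading.* At the $l$-th point, $0\le l\le T$, put $B_l=\sum_{l'>l}\beta_{l'}\ge(T-l)/2$. Then $\pi_m(y-o_m')=-vB_le'$. By (T2) for the inner track,

$$\chi_m\le\mathcal E_m+v\rho_m\frac{T-l}{T}-\frac{wv}{2}B_l\le\mathcal E_m-2v^2B_l\le\phi_m .\tag{4.1}$$

*Before the cycle.* By (O), the bound (4.1) with $l=0$ still applies, so $\chi_m\le0$. Each earlier step changes $z_m$ by at least $2v^2\cdot\frac12-v^2=0$. Since $z_m(o_m)=0$, we get $z_m\le0$ and $\phi_m=0$.

*During unloading.* After $i$ steps, $z_m$ has fallen from $z_m(o_m')$ by at least $i(\rho_mv-2v^2-4vw)\ge4i$. Since $\mathcal E_m\ge z_m(o_m')/4$, convexity of $\varphi_m$ gives $\phi_m\le\max(0,\mathcal E_m-i)\le\chi_m$.

*After the cycle.* The vector $\pi_my$ is constant. By (O), the $h_m$-coordinate never exceeds its value at the end of the cycle. Hence $\chi_m\le0$. Again by (O), $z_m\le2v^2N'-\rho_mvn$, which is negative because $\rho_m\ge C_0\ell$. So $\phi_m=0$.

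Let $\Psi=\max_m\max(\phi_m,\chi_m)$. We have shown that $\Psi$ vanishes at $y_0$ and on Parts I and II. It equals $\phi_m$ on the $m$-th loading and $\chi_m$ on the $m$-th unloading.

*Step 4: gluing the parts.* Put $z_0(y)=\langle-e+\rho_0h_0,y-y_1\rangle$. Its increments on the first ramp are $4-\beta_l-\rho_0^2/T>0$. Build $\varphi_0$ from these increments as in Step 2, and define

$$\psi_1=4\langle e,\cdot\rangle+\varphi_0\circ z_0,\qquad \psi_2=\sigma\langle e,\cdot\rangle+a_2,\qquad \psi_3=\langle e,\cdot\rangle+\Psi+a_3 .$$

Choose the constants so that $\psi_2=\psi_1$ at the end of Part I and $\psi_3=\psi_2$ at the end of Part II. Let $\psi=\max(\psi_1,\psi_2,\psi_3)$.

The subgradients of $\psi_1$ have $e$-component at least $3$, a nonnegative $h_0$-component, and no other components. Along the track, both coordinates are at least their values at the end of Part I before that point, and at most these values afterwards. Thus $\psi_1\ge\psi_2$ at $y_0$ and on Part I, and $\psi_1\le\psi_2$ later. Since $\sigma\ge1$, we also have $\psi_2\ge\psi_3$ up to the end of Part II and $\psi_2\le\psi_3$ later.

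Hence $\psi$ equals $\psi_1,\psi_2,\psi_3$ on the respective parts. In particular, $\psi(0)=0$ and $g_i\in\partial\psi(y_i)$. The decrease of $\psi$ per step is nonnegative, and it is at most $17$, $9$ and $2$ in the three parts. Every subgradient of $\psi$ has $e$-component at least $1/2$. This proves (T2).

Finally, $\psi$ falls by at most $17(T+1)$ in Part I and by at most $N'$ in Part III, independently of $\sigma$. In Part II it falls by $\sigma^2N'$. Since $T+1\le N'/8$, every drop $A\in[2N,3N]$ is obtained with some $\sigma\in[1,3]$. $\square$

### 4.2. Proof of Theorem 4

*The trajectory.* Let $k\ge3$, and take the pattern of Lemma 4 with $\ell=2^k$ and $R=C_0\ell$. Add a new orthogonal unit vector $e_*$, and put

$$\eta'=\frac{\eta}{\sqrt{1-\eta^2}},\qquad \lambda=\frac{3\eta'}{4R}\le\frac1{60},\qquad \omega_i=\Big(1+\frac1{4N}\Big)^{-i},\qquad \bar G_i=\omega_ie_*+\lambda\bar g_i .$$

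For $1\le i\le N$ we have $\frac34<\omega_i\le\|\bar G_i\|\le1.1$. For a ramp of length $T$ ending at $j$, choose the amplitude by

$$\lambda\rho=\eta'\,\|\bar G_j\|\,\frac{T}{T-1/2}.\tag{4.2}$$

This choice depends only on the pattern and gives $\rho\in[R,2R]$. Fix a track with these amplitudes. Put $G_0=e_*+e$, $Y_0=0$ and, for $1\le i\le N$,

$$G_i=\omega_ie_*+\lambda g_i,\qquad Y_i=\lambda y_i-(\omega_1+\dots+\omega_i)e_* .$$

Let $U_i=Y_i+G_i$. The definition of $y_i$ gives

$$U_i-U_{i+1}=\begin{cases}\bar G_i,& i\text{ lies in a ramp and is not its last index},\\ G_i,&\text{otherwise}.\end{cases}\tag{4.3}$$

*The operator.* For $Y=Y'+\zeta e_*$ with $Y'\perp e_*$, let

$$\tilde\psi(Y)=\max\{\lambda^2\psi(Y'/\lambda),\ \langle e,Y'\rangle\}+\zeta+\frac{\zeta^2}{8N}.$$

We have $\lambda^2\psi(y_i)\ge-30\lambda^2i\ge-\lambda i/2\ge\langle e,\lambda y_i\rangle$, with equality throughout for $i=0$. Hence $G_i\in\partial\tilde\psi(Y_i)$ for $0\le i\le N$. Also $\lambda\|y_i-y_j\|\le6\lambda|i-j|\le|\langle Y_i-Y_j,e_*\rangle|$. With $\mu=1/(8N)$, it follows that

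$$\tilde\psi(Y_i)\ge\tilde\psi(Y_j)+\langle G_j,Y_i-Y_j\rangle+\frac\mu2\|Y_i-Y_j\|^2 .$$

Therefore the $\mu$-strongly convex function

$$\psi^\sharp(Y)=\max_j\Big\{\tilde\psi(Y_j)+\langle G_j,Y-Y_j\rangle+\frac\mu2\|Y-Y_j\|^2\Big\}$$

also has the subgradient $G_i$ at $Y_i$. Define

$$J(u)=\frac1\tau\min_Y\Big\{\psi^\sharp(Y)+\frac12\|u-Y\|^2\Big\},\qquad F=J'.$$

For $u=U_i$ the minimizer is $Y_i$, so $\tau F(U_i)=G_i$. The operator $F$ is $1$-Lipschitz and strongly monotone with constant $\mu/(\tau(1+\mu))\ge1/(18N)$. It is piecewise affine, because $\psi^\sharp$ is a quadratic plus a finite maximum of affine functions.

*The run.* Start at $u_0=U_0$. Step $0$ is active. So is step $1$, because $G_1=\omega_1e_*+4\lambda e$ has distance $(\omega_1-4\lambda)/\sqrt2>\|G_1\|/2$ from $\mathbf RG_0$. Now $W_1=\operatorname{span}\{e_*,e\}$.

We proceed by induction using (T1). Outside the ramps, $G_i$ already lies in $W$. At the $l$-th index of a ramp, $P_WG_i=\bar G_i$, and the step is active exactly when $\lambda\rho l/T>\eta'\|\bar G_i\|$. The norms $\|\bar G_i\|$ are nonincreasing on the ramp, so by (4.2) this happens exactly for $l=T$. The ramp direction is then added to $W$. By (4.3), $u_i=U_i$ for all $i\le N$.

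Since $\|G_i\|>\frac34>\frac12\|G_0\|$, the indices $0,\dots,N$ form a halving period. Its cost is at least $2^{k^2}$, whereas $N\le C_2^k2^{k^2}$ with an absolute constant $C_2\ge1$.

For large $\kappa$, take the largest $k$ with $18\,C_2^k2^{k^2}\le\kappa$. Then (A1) holds, $k\le\sqrt{\log_2\kappa}$, and maximality gives $2^{k^2}\ge\kappa e^{-Ck}$. For bounded $\kappa$ the assertion follows by enlarging $C$. $\square$

**Remark 1.** Adding two decoupled linear coordinates with slopes $1/\kappa$ and $1$, started at their solution, does not change the run. The bounds in (A1) then become sharp at every point. Thus the example also applies when the QNVP step is computed from exact local spectral bounds.

**Remark 2.** Every stopping test in this finite run is decided by a strict inequality. The same steps are therefore active if $F$ is replaced by a sufficiently fine mollification, which still satisfies (A1). Smoothing cannot give a better bound that is uniform in the regularization parameter.

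## 5. The elasto-plastic system

We use the model of [3, Section 3]. Let $H$ be a closed space of $H^1$ displacements vanishing on the clamped part of the boundary, for instance a finite element space. The stress–strain law is

$$\mathcal T(A)=3k_b\operatorname{vol}A+2(1-\alpha)\mu_0\operatorname{dev}A+\alpha\,\Pi(2\mu_0\operatorname{dev}A).$$

Here $\Pi$ is the projection onto the ball whose radius is the yield stress. The moduli $k_b,\mu_0$ are bounded and uniformly positive. The coefficient $\alpha$ satisfies $0\le\alpha\le\bar\alpha$ for some $\bar\alpha\in[1/2,1)$.

Equip $H$ with the elastic inner product

$$\langle u,v\rangle=\int_\Omega\big(3k_b\operatorname{vol}\varepsilon(u)+2\mu_0\operatorname{dev}\varepsilon(u)\big):\varepsilon(v).$$

For a load functional $f$, define $\langle F(u),v\rangle=\int_\Omega\mathcal T(\varepsilon(u)):\varepsilon(v)-f(v)$.

**Corollary 1.** *Let (A2) hold, let $0<\eta\le1/2$, and put $\kappa=1/(1-\bar\alpha)$. For every load and every initial displacement, the number of CG iterations in a halving period is at most*

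1. $C\kappa$ *for QNVP-2 with the step* $2/(2-\bar\alpha)$;
2. $C\kappa e^{-c\sqrt{\log\kappa}}$ *for the unit step;*
3. $C\kappa^{2/3}$ *for the unit step with the safeguard of Theorem 3.*

*Proof.* Both $\Pi$ and $I-\Pi$ are gradients of convex functions. Hence $F$ has a convex potential, and

$$(1-\bar\alpha)\|u-v\|^2\le\langle F(u)-F(v),u-v\rangle\le\|u-v\|^2 .$$

For the derivative of a convex functional, the upper estimate is equivalent to the Lipschitz bound in (A1) [14, Theorem 2.1.5]. Apply Proposition 1 and Theorems 2 and 3. $\square$

**Remark 3.** The mesh enters only through $K$. For a uniformly spectrally equivalent inner preconditioner and a test in the preconditioned residual norm, the constants are mesh independent. For a test in the Euclidean residual norm, $K$ depends on the mesh.

## 6. Conclusion

We have estimated how much total Krylov recycling can save inside a fixed-preconditioner QNVP iteration. For linear problems with an exact inner preconditioner, it gives a square-root count up to a logarithm. For nonsmooth potential operators the worst-case exponent stays equal to one. With the unit step, the worst-case saving is a factor $\exp(\Theta(\sqrt{\log\kappa}))$, and a sparse set of forced inner iterations raises it to at least a multiple of $\kappa^{1/3}$.

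Two questions remain open:

1. For the longer step $\tau_*$, our bounds determine the exponent but do not decide whether the count is $o(\kappa)$.
2. The operators of Theorem 4 are not derived from von Mises bodies. They show that the square-root behavior in the computations of [3] cannot follow from ellipticity and semismoothness alone. It may still follow from finer properties of that model.

## References

[1] J. Karátson, I. Faragó, Variable preconditioning via quasi-Newton methods for nonlinear problems in Hilbert space, SIAM J. Numer. Anal. 41 (2003) 1242–1262.

[2] J. Karátson, S. Sysala, M. Béreš, Quasi-Newton variable preconditioning for nonlinear elasticity systems in 3D, Numer. Linear Algebra Appl. 31 (2024) e2537.

[3] J. Karátson, S. Sysala, M. Béreš, Quasi-Newton iterative solution approaches for nonsmooth elliptic operators with applications to elasto-plasticity, Comput. Math. Appl. 178 (2025) 61–80.

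[4] Y. Saad, M. Yeung, J. Erhel, F. Guyomarc'h, A deflated version of the conjugate gradient algorithm, SIAM J. Sci. Comput. 21 (2000) 1909–1926.

[5] J. Erhel, F. Guyomarc'h, An augmented conjugate gradient method for solving consecutive symmetric positive definite linear systems, SIAM J. Matrix Anal. Appl. 21 (2000) 1279–1299.

[6] P.F. Fischer, Projection techniques for iterative solution of Ax = b with successive right-hand sides, Comput. Methods Appl. Mech. Eng. 163 (1998) 193–204.

[7] P. Gosselet, C. Rey, J. Pebrel, Total and selective reuse of Krylov subspaces for the resolution of sequences of nonlinear structural problems, arXiv:1301.7530.

[8] K.M. Soodhalter, E. de Sturler, M. Kilmer, A survey of subspace recycling iterative methods, arXiv:2001.10347.

[9] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[10] Y. Drori, A.B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, arXiv:1803.05676.

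[11] J.M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973) 251–270.

[12] K.F. Roth, On certain sets of integers, J. London Math. Soc. 28 (1953) 104–109.

[13] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

[14] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[15] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
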